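\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\Sr}{\hat{\mathcal{S}}_{\rm row}}
\newcommand{\Sc}{\hat{\mathcal{S}}_{\rm column}}
\newcommand{\Exp}{\mathbf{E}}

\begin{document}

\title{A Short Convergence Proof for\\ Matrix Completion under Interval Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Mare\v{c}ek, Richt\'arik, and Tak\'a\v{c} for MACO, their randomised coordinate-descent method for matrix completion with interval constraints.
With probability 1, the method performs one fixed sweep through all coordinates infinitely often, and this sweep is a continuous map that strictly lowers the objective at every non-stationary point.
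The theorem follows by passing to a convergent subsequence, with no expectations, summability estimates, or uniform bounds on step sizes.
\end{abstract}

\section{Motivation}

In matrix completion, one seeks a matrix of low rank that agrees with partial information about its entries. When the entries are ratings or pixel intensities, this information often takes the form of intervals. Mare\v{c}ek, Richt\'arik, and Tak\'a\v{c} \cite{MRT} introduced a randomised method for this setting, called MACO, variants of which have since been used in event detection \cite{MMKG} and video processing \cite{AMS}. Their Theorem~1 states that the objective never increases and that, almost surely, the norm of the gradient with respect to either factor has lower limit zero.

The proof in \cite{MRT} bounds the coordinate Lipschitz constants along the run and sums the squares of each partial derivative over the iterations in which its coordinate is selected. Each partial derivative thus tends to zero along a subsequence of its own. The theorem, however, needs a common subsequence: the vectors $(1,0),(0,1),(1,0),\dots$ have lower limit zero in each coordinate, but constant norm. A complete proof has to supply this step.

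Several techniques are available for related methods. The simplest we know is to sum the expected decrease of the objective, as in Nesterov \cite{Nes} and, for non-convex problems, Patrascu and Necoara \cite{PN}. P\'erez-Aros and Torregrosa-Bel\'en \cite{PT} treat gradients that are only locally Lipschitz. Chen et al.\ \cite{CLL} cover compact sets of non-stationary points by neighbourhoods that are almost surely visited finitely often. Yang \cite{Yang} combines summability with a conditional Borel--Cantelli lemma, and obtains convergence of the iterates under a Kurdyka--\L{}ojasiewicz condition. The deterministic analysis of Xu and Yin \cite{XY} requires \emph{every} window of some fixed length to contain all coordinates, which in general fails under independent sampling.

In contrast, we use only that \emph{infinitely many} windows repeat one sweep through the coordinates. Whatever happens between these windows is harmless, because it does not raise the objective. The ingredients are classical. A descent map applied infinitely often among non-increasing steps is a ``spacer step'' in the sense of Zangwill \cite{Zan,LY}. The recurrence of finite words in a random sequence has been used for the chaos game \cite{BL} and for projection methods \cite{Les}, and random windows containing all coordinates appear in the analysis of saddle points in \cite{CLL}. Our descent inequality is an instance of distance majorisation \cite{CZL}. Our contribution is the observation that the sampling in MACO supplies its own spacer steps, which makes the usual estimates unnecessary. None of the cited results is used in the proofs.

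\section{The Problem}

Let $\sE$, $\sL$, and $\sU$ index the entries of an $m\times n$ matrix that have a prescribed value $X^\sE_{ij}$, a lower bound $X^\sL_{ij}$, and an upper bound $X^\sU_{ij}$, respectively. As in \cite{MRT}, the data are taken to be consistent:

\begin{assumption}\label{a:data}
The set $\sE$ is disjoint from $\sL\cup\sU$, and $X^\sL_{ij}\le X^\sU_{ij}$ on $\sL\cap\sU$.
\end{assumption}

Fix $\mu>0$ and write $\xi_+=\max\{0,\xi\}$. The variable is $z=(L,R)$, where $L\in\R^{m\times r}$ has rows $L_{i:}$ and $R\in\R^{r\times n}$ has columns $R_{:j}$. The objective is
\begin{align*}
f(z):={}&\tfrac\mu2\|z\|^2+\tfrac12\sum_{(i,j)\in\sE}(L_{i:}R_{:j}-X^\sE_{ij})^2\\
&+\tfrac12\sum_{(i,j)\in\sL}(X^\sL_{ij}-L_{i:}R_{:j})_+^2
+\tfrac12\sum_{(i,j)\in\sU}(L_{i:}R_{:j}-X^\sU_{ij})_+^2,
\end{align*}
where $\|z\|^2=\|L\|_F^2+\|R\|_F^2$. It is continuously differentiable, as $\xi_+^2$ is.

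Let $\sI=\sE\cup\sL\cup\sU$, and let $\sB$ be the box of arrays $(Y_{ij})_{(i,j)\in\sI}$ that obey the prescribed values and bounds. By Assumption~\ref{a:data}, the penalties on an entry add up to half its squared distance from its allowed interval, which is closed and non-empty. Hence
\begin{equation}\label{eq:min}
f(z)=\min_{Y\in\sB}q_Y(z),\qquad
q_Y(z):=\tfrac\mu2\|z\|^2+\tfrac12\sum_{(i,j)\in\sI}(L_{i:}R_{:j}-Y_{ij})^2 .
\end{equation}

\section{The Method}

Algorithm~\ref{alg} restates MACO. By a \emph{coordinate} we mean an entry of $L$ or of $R$, and $z^{(k)}=(L^{(k)},R^{(k)})$ is the point reached after $k$ iterations.

\begin{algorithm}[ht]
\caption{MACO \cite{MRT}, started from any point $z^{(0)}$}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=0,1,2,\dots$}
\STATE sample a set $\Sr$ of rows of $L$, and a uniformly random entry in each
\STATE change these entries simultaneously by \eqref{eq:row}
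\STATE sample a set $\Sc$ of columns of $R$, and a uniformly random entry in each
\STATE change these entries simultaneously by \eqref{eq:col}, using the new $L$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Row Update}

Given a set $S$ of entries of $L$, at most one in each row, the row update forms $L^+$ by adding to $L_{iv}$, for each $(i,v)\in S$, the step\footnote{This is the definition of the step in \cite{MRT}. The expanded formula for $g_{iv}$ in the arXiv version has its two inequality conditions reversed, evidently by a misprint.}
\begin{equation}\label{eq:row}
\delta_{iv}:=-\frac{g_{iv}}{W_{iv}},\qquad
g_{iv}:=\frac{\partial f}{\partial L_{iv}}(z),\qquad
W_{iv}:=\mu+\sum_{j\,:\,(i,j)\in\sI}R_{vj}^2>0 .
\end{equation}
Let $Y$ attain the minimum in \eqref{eq:min} at $z$. Then $q_Y-f$ is non-negative and vanishes at $z$, so $q_Y$ and $f$ have the same gradient there. Moreover, $q_Y(\cdot,R)$ is a quadratic in which no term couples different rows, and its second derivative in $L_{iv}$ is $W_{iv}$. Therefore
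\begin{equation}\label{eq:descent}
\begin{split}
f(L^+,R)\le q_Y(L^+,R)
&=f(z)+\sum_{(i,v)\in S}\bigl(g_{iv}\delta_{iv}+\tfrac12W_{iv}\delta_{iv}^2\bigr)\\
&=f(z)-\sum_{(i,v)\in S}\frac{g_{iv}^2}{2W_{iv}} .
\end{split}
\end{equation}

\subsection{Column Update}

Given a set of entries of $R$, at most one in each column, the column update adds to each selected $R_{vj}$ the step
\begin{equation}\label{eq:col}
-\frac{1}{V_{vj}}\,\frac{\partial f}{\partial R_{vj}}(z),\qquad
V_{vj}:=\mu+\sum_{i\,:\,(i,j)\in\sI}L_{iv}^2>0 .
\end{equation}
This is the row update of the transposed problem, so the counterpart of \eqref{eq:descent} holds. Thus an update of either kind leaves $z$ in place if all the selected partial derivatives vanish at $z$, and strictly lowers $f$ otherwise.

All we retain from these formulae is the following property of any composition $T$ of finitely many row and column updates with prescribed selections:
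\begin{quote}
$(\ast)$\quad \emph{$T$ is continuous, and $f(T(z))\le f(z)$. The inequality is strict if some coordinate selected in $T$ has a non-zero partial derivative at $z$.}
\end{quote}
Continuity is visible in \eqref{eq:row} and \eqref{eq:col}, and no update raises $f$. For strictness, take the first update that selects such a coordinate. The updates before it leave $z$ in place, so it starts from $z$ and strictly lowers $f$.

\subsection{Row and Column Sampling}

We call the set of coordinates selected in one iteration a \emph{draw}. Each iteration samples afresh, so the draws are independent and identically distributed. (This is implicit in \cite{MRT}, and Section~\ref{s:other} relaxes it.) The choices within an iteration may depend on one another, and the distributions of $\Sr$ and $\Sc$ are restricted only as in \cite{MRT}:

\begin{assumption}\label{a:proper}
The samplings are \emph{proper}: each row belongs to $\Sr$, and each column to $\Sc$, with positive probability.
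\end{assumption}

There are finitely many possible draws. Since the entry within a row or column is chosen uniformly, every coordinate belongs to some draw of positive probability.

\subsection{Convergence Analysis}

The following is Theorem~1 of \cite{MRT}, with the addition that one subsequence serves both factors.

\begin{theorem}\label{t:main}
Let $\mu>0$ and let Assumptions~\ref{a:data} and~\ref{a:proper} hold. Then the iterates of Algorithm~\ref{alg} satisfy
\[
0\le f(z^{(k+1)})\le f(z^{(k)})\qquad\text{for all }k\ge0 .
\]
With probability 1, some subsequence of the iterates converges to a stationary point of $f$, and hence
\[
\liminf_{k\to\infty}\|\nabla_Lf(L^{(k)},R^{(k)})\|
=\liminf_{k\to\infty}\|\nabla_Rf(L^{(k)},R^{(k)})\|=0 .
\]
\end{theorem}

\begin{proof}
Monotonicity is contained in $(\ast)$. As $f(z)\ge\frac\mu2\|z\|^2\ge0$, the iterates are bounded and the values $f(z^{(k)})$ converge.

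Fix a list of $N$ draws, each of positive probability, which together contain every coordinate. Let $T$ be the map that performs $N$ iterations with these draws. Cut the run into consecutive blocks of $N$ iterations. The blocks follow the list independently and with the same positive probability, so with probability~1 infinitely many of them do. On any such run,
\[
z^{(k+N)}=T(z^{(k)})\qquad\text{for infinitely many }k .
\]
Along a subsequence of these $k$, the points $z^{(k)}$ converge to some $\bar z$, and
\[
f(T(\bar z))=\lim f(z^{(k+N)})=\lim f(z^{(k)})=f(\bar z).
\]
Since $T$ selects every coordinate, $(\ast)$ gives $\nabla f(\bar z)=0$. By continuity, $\nabla f(z^{(k)})\to0$ along the subsequence.
\end{proof}

\section{Further Results and a Discussion}

The proof of Theorem~\ref{t:main} is complete. We now compare it with the earlier arguments and record two by-products.

\subsection{The Earlier Arguments}

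The argument of \cite{MRT}, the expected-decrease argument of \cite{Nes,PN}, and ours all start from a descent inequality such as \eqref{eq:descent}. When carried over to MACO, the expected-decrease argument continues in four steps:
\begin{enumerate}
\item Bound $W_{iv}$ and $V_{vj}$ uniformly along the run, so that the decrease controls the selected partial derivatives.
\item Take conditional expectations, to pass from the selected derivatives to all of them.
\item Sum over the iterations, and obtain an almost-sure statement from a supermartingale or monotone convergence theorem.
\item Transfer the conclusion on $\nabla_Rf$ from the intermediate points $(L^{(k+1)},R^{(k)})$, where the method evaluates it, to the iterates.
\end{enumerate}
The proof in \cite{MRT} carries out the first step and a pathwise form of the third. The missing common subsequence corresponds to the second, and the fourth is left implicit.

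Our proof has none of these steps. It uses only the sign of the decrease in \eqref{eq:descent}. It examines all partial derivatives, for both factors, at the single point $\bar z$. Its only probabilistic input is the one already used in \cite{MRT}: an event of positive probability recurs in independent trials. We apply this fact to a whole sweep instead of a single coordinate. The price is that we obtain no rate of convergence, whereas the expected-decrease argument does. The theorem of \cite{MRT} asserts none.

\subsection{Other Samplings}\label{s:other}

The event of probability~1 in our proof concerns the draws alone. On it, the conclusion holds simultaneously for all starting points, all consistent data, and all $\mu>0$.

In fact, the conclusion holds for every sequence of draws in which, for some $N$, infinitely many windows of $N$ consecutive iterations select every coordinate. There are only finitely many lists of $N$ draws, so one list recurs among these windows, and the proof applies to it. This includes cyclic orders and random reshuffling.

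It also includes time-varying and adaptive samplings under which each coordinate is selected with conditional probability at least $p>0$, given the past. To see this, number the coordinates from $1$ to $N=(m+n)r$. Given the past, a block of $N$ iterations selects coordinate $t$ in its $t$-th iteration, for all $t$, with probability at least $p^N$. Any $M$ consecutive blocks therefore all fail to do so with probability at most $(1-p^N)^M$. Letting $M\to\infty$ shows that, almost surely, infinitely many blocks succeed.

\subsection{The Full Limit}

Analyses such as \cite{PN,PT,CLL} show, for their methods, that \emph{every} accumulation point is stationary. For MACO, this stronger conclusion also follows from $(\ast)$, at the cost of one expectation. The argument is the standard stochastic Lyapunov argument \cite{Kus}, and again needs no bounds on step sizes.

\begin{theorem}
Under the hypotheses of Theorem~\ref{t:main}, for each fixed $z^{(0)}$ we have $\nabla f(z^{(k)})\to0$ with probability~1.
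\end{theorem}

\begin{proof}
Let $p_s$ be the probability of the draw $s$, and $T_s$ the iteration with that draw. By $(\ast)$, the function
\[
D(z):=\sum_sp_s\bigl(f(z)-f(T_s(z))\bigr)
\]
is continuous and non-negative, and it is positive wherever $\nabla f\ne0$. The draw of iteration $k$ is independent of $z^{(k)}$, so $\Exp D(z^{(k)})=\Exp f(z^{(k)})-\Exp f(z^{(k+1)})$. Hence $\Exp\sum_kD(z^{(k)})\le f(z^{(0)})$, and $D(z^{(k)})\to0$ almost surely. On this event every accumulation point of the iterates is stationary. As the iterates are bounded and $\nabla f$ is continuous, the claim follows.
\end{proof}

\section{Conclusions}

The convergence theorem for MACO follows from three facts: the iterates are bounded, a fixed sweep is a continuous map of strict descent, and proper sampling repeats that sweep infinitely often. We leave two questions open:

\begin{itemize}
\item Unbounded windows: For this particular objective, does Theorem~\ref{t:main} hold for every sequence of draws that selects each coordinate infinitely often? Our proof needs infinitely many complete windows of bounded length.
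\item A common null set: Under independent sampling, does $\nabla f(z^{(k)})\to0$ hold almost surely for all starting points at once, as the statement on lower limits does?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AMS}
A.~Akhriev, J.~Mare\v{c}ek, and A.~Simonetto.
Pursuit of low-rank models of time-varying matrices robust to sparse and measurement noise.
In \emph{Proceedings of AAAI}, 2020. arXiv:1809.03550.

\bibitem{BL}
M.~F. Barnsley and K.~Le\'sniak.
The chaos game on a general iterated function system from a topological point of view.
arXiv:1203.0481, 2012.

\bibitem{CLL}
Z.~Chen, Y.~Li, and J.~Lu.
On the global convergence of randomized coordinate gradient descent for non-convex optimization.
arXiv:2101.01323, 2021.

\bibitem{CZL}
E.~C. Chi, H.~Zhou, and K.~Lange.
Distance majorization and its applications.
\emph{Mathematical Programming}, 146:409--436, 2014.

\bibitem{Kus}
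H.~J. Kushner.
\emph{Stochastic Stability and Control}.
Academic Press, 1967.

\bibitem{Les}
K.~Le\'sniak.
Random iteration and projection method.
arXiv:1307.5920, 2013.

\bibitem{LY}
D.~G. Luenberger and Y.~Ye.
\emph{Linear and Nonlinear Programming}.
Springer, third edition, 2008.

\bibitem{MMKG}
J.~Mare\v{c}ek, S.~Maroulis, V.~Kalogeraki, and D.~Gunopulos.
Low-rank methods in event detection and subsampled point-to-subspace proximity tests.
arXiv:1802.03649, 2018.

\bibitem{MRT}
J.~Mare\v{c}ek, P.~Richt\'arik, and M.~Tak\'a\v{c}.
Matrix completion under interval uncertainty.
\emph{European Journal of Operational Research}, 256(1):35--43, 2017.
Our comments refer to the version at arXiv:1408.2467.

\bibitem{Nes}
Yu.~Nesterov.
Efficiency of coordinate descent methods on huge-scale optimization problems.
\emph{SIAM Journal on Optimization}, 22(2):341--362, 2012.

\bibitem{PN}
A.~Patrascu and I.~Necoara.
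Efficient random coordinate descent algorithms for large-scale structured nonconvex optimization.
\emph{Journal of Global Optimization}, 61:19--46, 2015. arXiv:1305.4027.

\bibitem{PT}
P.~P\'erez-Aros and D.~Torregrosa-Bel\'en.
Randomized block proximal method with locally Lipschitz continuous gradient.
arXiv:2504.11410, 2025.

\bibitem{XY}
Y.~Xu and W.~Yin.
A globally convergent algorithm for nonconvex optimization based on block coordinate update.
\emph{Journal of Scientific Computing}, 72:700--734, 2017. arXiv:1410.1386.

\bibitem{Yang}
W.~Yang.
Randomized block and parallel proximal linearization without mandatory sweeps.
arXiv:2612.27491, 2026.

\bibitem{Zan}
W.~I. Zangwill.
\emph{Nonlinear Programming: A Unified Approach}.
Prentice-Hall, 1969.

\end{thebibliography}

\end{document}
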